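\documentclass[11pt]{article}

\usepackage{microtype}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lu}{\mathcal{L}_{\textup{UMAP}}}
\newcommand{\La}{\mathcal{L}_{\textup{attract}}}
\newcommand{\Lr}{\mathcal{L}_{\textup{repel}}}

\begin{document}

\title{The Spectral Form of UMAP Follows from One Trace Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
UMAP embeds a data set by laying out a weighted nearest-neighbor graph. A recent theorem of Yang describes it as spectral clustering on that graph: the loss is a Laplacian quadratic form plus a repulsive term, exactly for the Gaussian kernel and to first order for the Cauchy kernel, and the initialization solves a trace minimization problem. We show that \textbf{all three statements follow from the identity $\tr(xx^\top)=\|x\|^2$ by comparing sums term by term}. The proof has two steps: (1) a sum over edges handles both kernels, and (2) a sum over eigenvectors handles the initialization. It uses no contrastive learning and quotes no variational principle. It covers both the cross-entropy and the expected negative-sampling loss, and it supplies the constraint that is needed when the initialization discards null eigenvectors.
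\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods of dimension reduction first replace the data by a neighborhood graph and then look for a good drawing of it. Laplacian Eigenmaps \citep{belkin} draws the graph with eigenvectors. UMAP \citep{mcinnes} starts from eigenvectors and then moves the points under attractive and repulsive forces.

Yang \citep[Theorem 3.1]{yang} states the relation between the two as a theorem in three parts. The argument there interprets negative sampling as contrastive learning, computes the attraction for each kernel, compares the repulsion with that of the InfoNCE loss, and refers to the literature for the optimality of the initialization. Two supporting calculations are placed in an appendix.

Our contribution is a shorter and self-contained argument.

\begin{quote}
\textbf{Main Result.} Yang's theorem, together with the error bound in its appendix, follows by writing two matrices as sums of rank-one matrices and inspecting one summand at a time.
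\end{quote}

The two decompositions divide the work as follows:
\[
\text{edges}\;\longrightarrow\;\text{form of the loss},
\qquad\qquad
\text{eigenvectors}\;\longrightarrow\;\text{optimality of the initialization}.
\]
The ingredients are classical. Section~\ref{sec:prior} credits them and compares the proof with the shortest one we can assemble from earlier work.

\paragraph{Implications.} The proof shows that (1) the theorem is independent of the theory of contrastive learning, (2) it holds for any choice of repulsive weights, and (3) the quadratic form never underestimates the Cauchy attraction.

\section{Background}\label{sec:background}

\subsection{UMAP: Graph, Loss and Initialization}\label{sec:umap}

\paragraph{The graph.} UMAP assigns a weight $v_{j|i}\in(0,1]$ to each of the $k$ nearest neighbors $j\ne i$ of a data point $i\in\{1,\dots,n\}$, and sets $v_{j|i}=0$ otherwise. The fuzzy graph $V=(v_{ij})$ has entries
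\[
v_{ij}=1-(1-v_{j|i})(1-v_{i|j}).
\]
We use only that $V$ is symmetric, has entries in $[0,1]$, and has positive degrees $d_i=\sum_j v_{ij}$. With $D=\diag(d_i)$, its Laplacian and normalized Laplacian are
\[
L=D-V,\qquad \tilde L=D^{-1/2}LD^{-1/2}.
\]

\paragraph{The loss.} An embedding is a matrix $Y\in\R^{n\times d}$ with rows $y_1^\top,\dots,y_n^\top$. UMAP measures similarity in the embedding by $\Phi_{ij}=(1+a\|y_i-y_j\|^{2b})^{-1}$, where $a,b>0$. The theorem concerns the \emph{Cauchy kernel}, which is the case $b=1$, and the \emph{Gaussian kernel} $\Phi_{ij}=\exp(-\|y_i-y_j\|^2/(2\tau))$, where $\tau>0$. The loss is $\Lu=\La+\Lr$, with
\begin{equation}\label{eq:loss}
\La(Y)=-\sum_{i\ne j}v_{ij}\log\Phi_{ij},\qquad
\Lr(Y)=-\sum_{i\ne j}r_{ij}\log(1-\Phi_{ij}).
\end{equation}
Sums run over ordered pairs, and terms of weight zero are omitted. The attraction is finite, while the repulsion takes values in $[0,\infty]$.

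\paragraph{The repulsive weights.} We allow any $r_{ij}\ge0$. The choice $r_{ij}=1-v_{ij}$ gives the fuzzy cross-entropy. Under negative sampling, an epoch selects each ordered edge $(i,j)$ with probability $v_{ij}$, and on each selection pairs $i$ with $n_{\mathrm{neg}}$ uniformly random points. Thus $(i,j)$ occurs as a negative pair $n_{\mathrm{neg}}d_i/n$ times on average. With self-pairs discarded, the expected sampled loss at a fixed $Y$ is therefore \eqref{eq:loss} with $r_{ij}=n_{\mathrm{neg}}d_i/n$, as computed by Damrich and Hamprecht \citep{damrich21}.

\paragraph{Initialization.} Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $\tilde L$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The spectral initialization skips $m\ge 0$ eigenvectors and keeps the next $d$, where $m+d\le n$:
\begin{equation}\label{eq:init}
Y_0=[\,u_{m+1}\ \cdots\ u_{m+d}\,].
\end{equation}
Two conventions appear in \citep{yang}. Step 4 of the proof there keeps the lowest $d$ eigenvectors, which is $m=0$. Section 2.1 there skips the zero eigenvalues, which is $m=\dim\ker\tilde L$. We treat every $m$ at once.

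\subsection{Spectral Clustering}

We use the term in the same sense as \citep[Definition 2.2]{yang}.

\begin{definition}[Spectral Clustering]\label{def:sc}
Spectral clustering on $V$ with regularizer $E$ is the minimization of $\tr(Z^\top LZ)+E(Z)$ over $Z\in\R^{n\times d}$.
\end{definition}

\section{Main Result}\label{sec:main}

\begin{theorem}[Spectral Form of UMAP, after \citep{yang}]\label{thm:main}
For every fuzzy graph $V$, all weights $r_{ij}\ge0$ and every embedding $Y$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Gaussian kernel)}
\[
\Lu(Y)=\frac1\tau\tr(Y^\top LY)+\Lr(Y).
\]
\item[\textup{(b)}] \textbf{(Cauchy kernel)}
\[
\Lu(Y)=2a\tr(Y^\top LY)+\Lr(Y)-\delta,\qquad
0\le\delta\le\frac{a^2}{2}\sum_{i\ne j}v_{ij}\|y_i-y_j\|^4 .
\]
If $a\|y_i-y_j\|^2\le\varepsilon$ whenever $v_{ij}>0$, then $\delta\le\frac{\varepsilon}{2}\cdot 2a\tr(Y^\top LY)$.
\item[\textup{(c)}] \textbf{(Initialization)} The matrix $Y_0$ minimizes $\tr(Z^\top\tilde LZ)$ over all $Z\in\R^{n\times d}$ with $Z^\top Z=I$ and $Z^\top u_j=0$ for $j\le m$. In particular, for $m=0$ it solves $\min_{Z^\top Z=I}\tr(Z^\top\tilde LZ)$.
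\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The trace is linear and $\tr(xx^\top)=\|x\|^2$. So for real numbers $w_s$, vectors $g_s\in\R^n$ and $Z\in\R^{n\times d}$,
\begin{equation}\label{eq:key}
A=\sum_s w_s\,g_sg_s^\top
\quad\Longrightarrow\quad
\tr(Z^\top AZ)=\sum_s w_s\,\|Z^\top g_s\|^2 .
\end{equation}

\paragraph{Step 1: Summing over edges gives (a) and (b).}
Let $e_1,\dots,e_n$ be the standard basis. Then $L=\frac12\sum_{i\ne j}v_{ij}(e_i-e_j)(e_i-e_j)^\top$, since both sides have off-diagonal entries $-v_{ij}$ and zero row sums. Put $c=1/\tau$ in (a) and $c=2a$ in (b), and let $t_{ij}=\frac c2\|y_i-y_j\|^2$. By \eqref{eq:key},
\begin{equation}\label{eq:edges}
\delta:=c\tr(Y^\top LY)-\La(Y)=\sum_{i\ne j}v_{ij}\,\bigl[\,t_{ij}+\log\Phi_{ij}\,\bigr].
\end{equation}
In (a), $\Phi_{ij}=e^{-t_{ij}}$ and every bracket vanishes. In (b), the bracket with $t_{ij}=t$ is
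\begin{equation}\label{eq:integral}
t-\log(1+t)=\int_0^t\frac{s}{1+s}\,ds\;\in\;\bigl[0,\,t^2/2\bigr],
\end{equation}
and $t^2/2\le\varepsilon t/2$ if $t\le\varepsilon$. Summing gives both bounds on $\delta$.

\paragraph{Step 2: Summing over eigenvectors gives (c).}
Put $\mu=\lambda_{m+d}$ and apply \eqref{eq:key} to $\tilde L-\mu I=\sum_j(\lambda_j-\mu)u_ju_j^\top$. For every feasible $Z$,
\begin{equation}\label{eq:eigen}
\tr(Z^\top\tilde LZ)-\mu d=\sum_{j>m}(\lambda_j-\mu)\,\|Z^\top u_j\|^2 .
\end{equation}
Each factor $\|Z^\top u_j\|^2$ lies in $[0,1]$, being the squared length of the projection of a unit vector onto the column space of $Z$. At the feasible point $Z=Y_0$, it equals $1$ for $m<j\le m+d$, where $\lambda_j-\mu\le0$, and it equals $0$ for $j>m+d$, where $\lambda_j-\mu\ge0$. Hence $Y_0$ minimizes every summand. \hfill$\square$

\subsection{Synthesis: The Objective as Spectral Clustering}

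Divide the loss by the positive constant $c$. By (a) and (b), the result is the objective of Definition~\ref{def:sc} with $E=\Lr/c$. This is exact for the Gaussian kernel. For the Cauchy kernel the error is at most $\varepsilon/2$ times the quadratic term, which makes precise the approximation asserted in \citep{yang} for $\varepsilon\ll1$. This proves the closing assertion of Yang's theorem, for the cross-entropy and the expected negative-sampling loss alike.

Like the original, Theorem~\ref{thm:main} describes the form of the objective and the starting point. It does not assert that the minimizers of $\Lu$, or the later iterates of the algorithm, are eigenvectors.

\section{Analysis and Discussion}\label{sec:discussion}

Nothing in this section is needed for the proof.

\subsection{Sharpness of the Error Bound}

For $t\le\varepsilon$, the integrand in \eqref{eq:integral} is at least $s/(1+\varepsilon)$. Under the smallness hypothesis in (b), therefore,
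\[
\delta\ge\frac{1}{1+\varepsilon}\cdot\frac{a^2}{2}\sum_{i\ne j}v_{ij}\|y_i-y_j\|^4 .
\]
So the quartic upper bound, which is the bound on $|\delta|$ in \citep[Appendix A.2]{yang}, is asymptotically exact as $\varepsilon\to0$.

Yang's hypothesis $b=1$ cannot be dropped. Fix $Y$ with $\tr(Y^\top LY)>0$ and let $\eta\downarrow0$. Then $\La(\eta Y)$ has exact order $\eta^{2b}$, whereas the quadratic form has exact order $\eta^2$.

\subsection{Which Problem the Initialization Solves}\label{sec:init}

When the zero eigenvalues are skipped, the constraints $Z^\top u_j=0$ in (c) are necessary on every graph. Indeed, $\tilde L$ is positive semidefinite by the decomposition in Step 1, and $\tilde LD^{1/2}\mathbf 1=0$. For $m=\dim\ker\tilde L$ we thus have $\lambda_{m+1}>0=\lambda_1$, and so
\[
\tr(Y_0^\top\tilde LY_0)=\lambda_{m+1}+\dots+\lambda_{m+d}>\lambda_1+\dots+\lambda_d .
\]
The right side is attained at $Z=[\,u_1\ \cdots\ u_d\,]$. Part (c) as printed in \citep{yang}, with $Z^\top Z=I$ as its only constraint, is therefore true under the convention $m=0$ and false under the other. Theorem~\ref{thm:main} gives the printed statement in the first case and the corrected one in the second.

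Step 2 also settles uniqueness. Any minimizer must minimize every summand of \eqref{eq:eigen}. If $\lambda_{m+d}<\lambda_{m+d+1}$, this forces $Z^\top u_j=0$ for all $j>m+d$, so $Z=Y_0Q$ for an orthogonal $d\times d$ matrix $Q$.

\subsection{Relationship to Prior Proofs}\label{sec:prior}

The three-part statement is Yang's, and each part has earlier roots.

\begin{itemize}
\item Carreira-Perpi\~n\'an \citep{carreira} related the attraction in stochastic neighbor embedding to Laplacian Eigenmaps. Van Assel et al.\ \citep[Section 3.2]{vanassel} observed that Gaussian attraction is a Laplacian trace in a framework that includes UMAP. This is the substance of (a).
\item B\"ohm, Berens and Kobak \citep{bohm}, following \citep{carreira,linderman}, explained that Cauchy attraction reduces to that of Laplacian Eigenmaps at small distances. This is the idea behind (b).
\item Part (c) is an instance of Fan's trace principle \citep{fan}. Subtracting the threshold eigenvalue and bounding projections, as in Step 2, is the device of its classical proof.
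\item The edge decomposition of $L$ is the standard incidence factorization; see \citep{chung}.
\item Damrich et al.\ \citep{damrich23} analyzed UMAP as a contrastive method. HaoChen et al.\ \citep{haochen} connected a spectral contrastive loss to spectral clustering, and Tan et al.\ \citep{tan} did so for InfoNCE. Our proof uses none of these results.
\end{itemize}

The shortest complete proof we can assemble from these sources already omits the contrastive steps of \citep{yang}. It still consists of three separate arguments, listed in Table~\ref{tab:compare}. Our proof merges them: the Laplacian identity and the trace principle both come from \eqref{eq:key}, the two kernels share \eqref{eq:edges}, and the two initializations share \eqref{eq:eigen}. The gain over that assembled proof is one of economy, and we claim no new inequality.

\begin{table}[ht]
\centering
\caption{What each part requires, once the contrastive steps are set aside.}
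\label{tab:compare}
\vskip 0.1in
\begin{small}
\begin{tabular}{lll}
\toprule
\textbf{Part} & \textbf{Earlier route} & \textbf{This paper}\\
\midrule
(a) & Lemma expanding and regrouping $\sum v_{ij}\|y_i-y_j\|^2$ & \eqref{eq:key} over edges\\
(b) & Second computation, Taylor's theorem with remainder & Same sum, with $0\le s/(1+s)\le s$\\
(c) & Fan's principle, quoted or proved separately & \eqref{eq:key} over eigenvectors\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

\section{Conclusion}

The spectral description of UMAP rests on one formula for the trace of a sum of rank-one matrices. Applied to the edges of the fuzzy graph, it gives the form of the loss for both kernels, with a sharp one-sided error bound. Applied to the eigenvectors of the normalized Laplacian, it gives the optimality of the initialization.

\begin{thebibliography}{99}

\bibitem{belkin}
M.~Belkin and P.~Niyogi.
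Laplacian eigenmaps for dimensionality reduction and data representation.
\emph{Neural Computation}, 15:1373--1396, 2003.

\bibitem{bohm}
J.~N. B\"ohm, P.~Berens, and D.~Kobak.
Attraction-repulsion spectrum in neighbor embeddings.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2007.08902.

\bibitem{carreira}
M.~\'A. Carreira-Perpi\~n\'an.
The elastic embedding algorithm for dimensionality reduction.
In \emph{ICML}, 2010.

\bibitem{chung}
F.~R.~K. Chung.
\emph{Spectral Graph Theory}.
American Mathematical Society, 1997.

\bibitem{damrich23}
S.~Damrich, J.~N. B\"ohm, F.~A. Hamprecht, and D.~Kobak.
From $t$-SNE to UMAP with contrastive learning.
In \emph{ICLR}, 2023. arXiv:2206.01816.

\bibitem{damrich21}
S.~Damrich and F.~A. Hamprecht.
On UMAP's true loss function.
In \emph{NeurIPS}, 2021. arXiv:2103.14608.

\bibitem{fan}
K.~Fan.
On a theorem of Weyl concerning eigenvalues of linear transformations.~I.
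\emph{Proc. Nat. Acad. Sci. U.S.A.}, 35:652--655, 1949.

\bibitem{haochen}
J.~Z. HaoChen, C.~Wei, A.~Gaidon, and T.~Ma.
Provable guarantees for self-supervised deep learning with spectral contrastive loss.
In \emph{NeurIPS}, 2021.

\bibitem{linderman}
G.~C. Linderman and S.~Steinerberger.
Clustering with $t$-SNE, provably.
\emph{SIAM Journal on Mathematics of Data Science}, 1:313--332, 2019.

\bibitem{mcinnes}
L.~McInnes, J.~Healy, and J.~Melville.
UMAP: Uniform manifold approximation and projection for dimension reduction.
arXiv:1802.03426, 2018.

\bibitem{tan}
Z.~Tan, Y.~Zhang, J.~Yang, and Y.~Yuan.
Contrastive learning is spectral clustering on similarity graph.
In \emph{ICLR}, 2024. arXiv:2303.15103.

\bibitem{vanassel}
H.~Van Assel, T.~Espinasse, J.~Chiquet, and F.~Picard.
A probabilistic graph coupling view of dimension reduction.
In \emph{NeurIPS}, 2022. arXiv:2201.13053.

\bibitem{yang}
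Y.~Yang.
UMAP is spectral clustering on the fuzzy nearest-neighbor graph.
arXiv:2602.11662, 2026.

\end{thebibliography}

\end{document}
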